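# Low Frequencies of Random Expansions on Lattices and Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random expansion grows a graph $G_n$ inside an infinite graph by repeatedly adding a uniformly chosen boundary node. It was recently proposed as a model for the asymptotics of graph spectral series, but only unidentified subsequential limits were obtained. We ask what the low Laplacian frequencies of $G_n$ describe. On $\mathbb Z^d$, $d\ge2$, we prove that the first $o(n)$ eigenvalues, multiplied by $n^{2/d}$, almost surely match the Neumann eigenvalues of the Eden limit shape up to a uniform factor $1+o(1)$. On the $q$-regular tree, $q\ge3$, the eigenvalues multiplied by $n$ converge almost surely to a random spectrum carried by the ends of the tree. This spectrum is simple, and its $k$th term is asymptotic to $k(q-2)/(q-1)$. We then consider absolute spectral series, interpolated linearly on partitions whose points converge to a sequence increasing strictly to $1$. On the tree, for signals continuous at the ends, the series and its signature converge almost surely on the whole interval. On the lattice, with repeated eigenvalues resolved uniformly at random, the series of a generic linear signal has no deterministic limit.

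**Index Terms.** Graph signal processing, graph spectral series, Eden model, Neumann Laplacian, Weyl law

## I. Introduction

Graph signal processing (GSP) is often carried out on an explored portion of a much larger network. The graph Fourier transform (GFT) is then computed from that portion, and every frequency can move when a node is added. To interpret spectral features, one needs to know what they approach as the exploration continues.

Ji et al. [1] study this issue for the *graph spectral series*, the path obtained by interpolating the ordered GFT coefficients of a signal. Their motivating model is the *random expansion*, which adds one uniformly chosen boundary node at each step. Their Theorem 3 gives convergent subsequences on each interval $[0,t]$ with $t<1$. It applies to arbitrary graph sequences, so it does not identify the limits. Their Theorem 4 identifies a limit for dense graphon samples, under a simplicity assumption on the limiting eigenvalues. They leave open the uniqueness of limits, the behavior near $t=1$, and the relaxation of that assumption.

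Behind these problems lies a more basic question: *what object do the low frequencies of a random expansion describe?* The ambient graph is not the answer. For instance, an infinite regular tree of degree at least three has a spectral gap, while its large finite subtrees have many small eigenvalues. We answer the question for lattices and regular trees.

On $\mathbb Z^d$, the random expansion is Eden's growth model [2], which has a convex limit shape [3]–[5]. A limit shape alone does not control the Laplacian. Attach a path of length $n^{3/4}$ to a square with $n$ nodes, and fold it along one side. The shape is unchanged, but the spectral gap drops from order $n^{-1}$ to $O(n^{-3/2})$. The boundary of an Eden cluster is indeed irregular, with a growing number of holes [6], [7]. Spectra of a loopless variant have been studied numerically [8]. Poincaré inequalities are known for percolation clusters [9], and Neumann limits for independent samples from a fixed domain [10]. We know of no earlier result giving even the order of the spectral gap of an Eden cluster.

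On regular trees, the limiting distribution of the nodes among the branches is known [11]. For related random trees, [12] studies the bulk and the top of the adjacency spectrum. The Wiener index asymptotics in [13] give the sum of the reciprocal nonzero Laplacian eigenvalues. Operators on the ends of a tree are studied in [14], and spectral asymptotics for the continuum random tree in [15]. To our knowledge, limits of the individual low eigenpairs of the expansion have not been obtained.

Section II fixes the setting. Sections III and IV treat lattices and trees, Section V concludes, and the appendices contain the proofs. The *main contributions* are these:

- On $\mathbb Z^d$, $d\ge 2$, we determine the first $o(n)$ eigenvalues asymptotically. We show that eigenvectors of fixed index approach Neumann eigenfunctions of the limit shape.
- On regular trees of degree at least three, we construct the random limiting spectrum and prove convergence uniformly over the first $n/(\log n)^5$ indices. We show that this spectrum is simple and obeys an explicit Weyl law.
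- Under the partition hypotheses of [1, Theorem 4] and with linear interpolation, we describe the limits of the spectral series on all of $[0,1]$. This covers homogeneous signals on lattices and signals continuous at the ends on regular trees.

*Scope of the work.* The paper is theoretical and concerns the combinatorial Laplacian. Several techniques are borrowed:

- chains of cubes along geodesics [16], [17];
- the annulus argument of [18];
- the variational approach to spectral convergence, as in [10];
- recursive eigenvalue counting, as in [15];
- Parter's argument on multiple eigenvalues of trees [19].

## II. Preliminaries

### A. Random expansions

Let $\widehat G$ be an infinite, connected, locally finite graph with a seed $o$, and put $V_1=\{o\}$. To form $V_{n+1}$, add a node chosen uniformly from those outside $V_n$ that have a neighbor in $V_n$.

Let $G_n$ be the graph induced on $V_n$. Its Laplacian $\mathbf L_n$ has the quadratic form
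$$\mathcal E(g)=\sum_{\{v,w\}\text{ an edge of }G_n}(g(v)-g(w))^2 .$$
The eigenvalues are $0=\lambda_{1,n}<\lambda_{2,n}\le\dots\le\lambda_{n,n}$, with orthonormal eigenvectors $\mathbf u_{k,n}$. A signal $\mathbf x$ on $\widehat G$ restricts to a signal $\mathbf x_n$ on $V_n$, whose GFT is $\widehat{\mathbf x_n}(k)=\langle\mathbf u_{k,n},\mathbf x_n\rangle$.

### B. Spectral series and signatures

Fix partitions $0=e_{1,n}<\dots<e_{n,n}=1$. Given a normalization $\gamma_n>0$, the *absolute spectral series* $f_n$ is the piecewise linear function with
$$f_n(e_{k,n})=|\widehat{\mathbf x_n}(k)|/\gamma_n .$$

**Assumption 1.** For each $k$, the limit $e_k=\lim_n e_{k,n}$ exists, and $e_k$ increases strictly to $1$.

This restates the partition hypotheses of [1, Theorem 4]. It holds for $e_{k,n}=1-2^{1-k}$, $k<n$, and it excludes the uniform partition.

For $c\in\ell^2$, let $F[c]$ be the continuous function that equals $|c_k|$ at $e_k$, is linear between these points, and vanishes at $1$.

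The *signature* of a series $f$ is the family of iterated integrals of the path $(f(t),t)$. For the multi-index $J=1^{a_0}2\,1^{a_1}2\cdots2\,1^{a_m}$, integrating out each block of ones gives
$$s^J_f=\int_{0<t_1<\dots<t_m<1}\ \prod_{j=0}^m\frac{(f(t_{j+1})-f(t_j))^{a_j}}{a_j!}\,dt_1\cdots dt_m,\tag{1}$$
where $t_0=0$ and $t_{m+1}=1$. We use (1) as the definition for every continuous $f$.

**Lemma 1.** *Under Assumption 1, suppose that $|\widehat{\mathbf x_n}(k)|/\gamma_n\to|c_k|$ for every $k$, and that $\|\mathbf x_n\|/\gamma_n\to\|c\|_{\ell^2}$. Then $f_n\to F[c]$ uniformly on $[0,1]$, and $s^J_{f_n}\to s^J_{F[c]}$ for every $J$. The same holds along subsequences.*

## III. Random expansions of a lattice

### A. The limit shape

Let $\widehat G=\mathbb Z^d$ with $d\ge2$ and $o=0$, and write $R=n^{1/d}$. The shape theorem [3]–[5] provides a deterministic bounded open convex set $\Omega\ni0$ of volume one with the following property. Almost surely (a.s.), for each $\epsilon\in(0,1)$ and all large $n$,
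$$(1-\epsilon)R\,\Omega\cap\mathbb Z^d\ \subseteq\ V_n\ \subseteq\ (1+\epsilon)R\,\Omega.\tag{2}$$

Let $0=\mu_1<\mu_2\le\cdots$ be the eigenvalues of $-\Delta$ on $\Omega$ with Neumann boundary conditions. A *Neumann basis* is an orthonormal basis $(\psi_k)$ of $L^2(\Omega)$ in which $\psi_k$ has eigenvalue $\mu_k$. Functions on $\Omega$ are extended by zero.

For $g$ on $V_n$, let $\iota_ng$ equal $g(v)$ on the cell $(v+[0,1)^d)/R$ for each $v\in V_n$, and zero elsewhere. Then $\|\iota_ng\|_{L^2}^2=\|g\|^2/n$.

### B. The convergence theorems

**Theorem 1 (Neumann limit).** *Almost surely, the following hold.*

*(a) For every sequence $2\le k_n=o(n)$,*
$$\max_{2\le k\le k_n}\left|\frac{n^{2/d}\lambda_{k,n}}{\mu_k}-1\right|\longrightarrow0 .$$

*(b) For any choice of the eigenvectors, every subsequence has a further subsequence along which $\iota_n(\sqrt n\,\mathbf u_{k,n})\to\psi_k$ in $L^2(\mathbb R^d)$ for all $k$, where $(\psi_k)$ is a Neumann basis.*

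**Theorem 2 (Spectral series on a lattice).** *Suppose Assumption 1 holds. Let $\mathbf x$ be the restriction to $\mathbb Z^d$ of a continuous function $X$ that is positively homogeneous of degree $p>0$. Let $\gamma_n=n^{1/2+p/d}$.*

*(a) Almost surely, $(f_n)$ is relatively compact in $C([0,1])$, and each limit point equals $F[(\langle X,\psi_k\rangle)_k]$ for some Neumann basis.*

*(b) Almost surely, for each Neumann eigenvalue $\mu$ with eigenprojection $P_\mu$,*
$$\gamma_n^{-2}\sum_{k:\,\mu_k=\mu}\widehat{\mathbf x_n}(k)^2\longrightarrow\|P_\mu X\|^2_{L^2(\Omega)} .$$

*(c) Let $X(y)=\langle a,y\rangle$, where $|a_1|,\dots,|a_d|$ are nonzero and distinct. Choose the basis of each eigenspace of $\mathbf L_n$ uniformly at random. Then no subsequence of $(f_n)$ converges in probability in $C([0,1])$ to a deterministic function.*

*Intuitions and implications.* Every node of the cluster was reached along a fastest route from the seed. Far back along that route, the cluster has had time to fill a proportionally large cube. The fringe is therefore attached to the bulk through widening passages, and it cannot support very slow modes of its own.

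The failure in Theorem 2(c) comes from symmetry. The symmetries of the lattice force repeated Neumann eigenvalues, and the fluctuations of the cluster select a basis in each such eigenspace. Part (b) gives a remedy, since the total energy in each of these groups of frequencies has a deterministic limit.

**Example 1.** The Szegő–Weinberger inequality [20] says that the ball uniquely maximizes $\mu_2$ among domains of a given volume. In the plane, it follows that $\lim_n n\lambda_{2,n}\le\pi (j'_{1,1})^2\approx10.65$, where $j'_{1,1}$ is the first positive zero of the Bessel derivative $J_1'$. Equality holds exactly when the Eden limit shape is a disk.

## IV. Random expansions of a regular tree

### A. A random operator on the ends

Let $\widehat G=T$ be the $q$-regular tree, $q\ge3$, rooted at $o$. Put
$$\alpha=\frac1{q-2},\qquad \beta=1+\alpha=\frac{q-1}{q-2}.$$
Write $|v|$ for the depth of $v$, and $T_v$ for the set consisting of $v$ and its descendants. An *end* is an infinite ray from $o$. The set of ends is $\partial T$, and those passing through $v$ form $\partial T_v$.

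Give each node an independent Dirichlet$(\alpha,\dots,\alpha)$ vector indexed by its children, called its *split*. Let $\nu_v$ be the product of the split entries along the path from $o$ to $v$. Then $\nu(\partial T_v)=\nu_v$ defines a random probability measure on $\partial T$. The expansion can be realized so that
$$|V_n\cap T_v|/n\to\nu_v\quad\text{a.s. for every }v;$$
see [11] and Appendix B.

Let $\mathcal K$ be the integral operator on $L^2(\nu)$ whose kernel is the number of edges shared by two ends. Let $\Pi$ be the projection onto the functions of mean zero. We will see that $\Pi\mathcal K\Pi$ is a.s. compact and strictly positive on these functions. Denote its eigenvalues there by $1/\theta_2\ge1/\theta_3\ge\cdots$, with orthonormal eigenfunctions $\varphi_2,\varphi_3,\dots$. Set $\theta_1=0$ and $\varphi_1=1$.

### B. The convergence theorems

**Theorem 3 (Limit spectrum on a regular tree).**

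*(a) Almost surely, $0=\theta_1<\theta_2<\theta_3<\cdots$. The variable $\theta_2$ is not a.s. constant.*

*(b) Almost surely, $\theta_k/k\to(q-2)/(q-1)$. Moreover, for every $\lambda>0$,*
$$\big|\,\mathbb E\,\#\{k:\theta_k<\lambda\}-\beta\lambda\,\big|\le q\beta+1 .$$

*(c) Almost surely,*
$$\max_{2\le k\le n/(\log n)^5}\left|\frac{n\lambda_{k,n}}{\theta_k}-1\right|\longrightarrow0 .$$

Call a signal *continuous at the ends* if it is a uniform limit of finite linear combinations of the indicators $\mathbf 1_{T_v}$, $v\in T$. Such a signal has a limit $X(\zeta)$ along every end $\zeta$.

**Theorem 4 (Spectral series on a regular tree).** *Suppose Assumption 1 holds and $\gamma_n=\sqrt n$. Almost surely, for every signal continuous at the ends and any choice of the eigenvectors,*
$$f_n\longrightarrow F\big[(\langle X,\varphi_k\rangle_{L^2(\nu)})_k\big]\quad\text{uniformly on }[0,1].$$
*Every signature coordinate of $f_n$ converges to that of the limit.*

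*Intuitions and implications.* Early choices permanently bias the sizes of the branches, so the limiting frequencies are random. The same bias breaks the symmetries of the tree and separates the frequencies. Spectral separation, which is a hypothesis in [1, Theorem 4], is thus produced here by the growth itself.

The randomness averages out at higher indices. For example, on the $3$-regular tree, $\lambda_{k,n}\sim k/(2n)$ whenever $k\to\infty$ and $k\le n/(\log n)^5$.

The next example shows that Theorem 4 does not extend to all trees.

**Example 2.** Let $\widehat G$ consist of three infinite rays joined at the seed. Let $\mathbf x$ be the indicator of the first ray, and $\gamma_n=\sqrt n$.

Suppose two legs of $G_n$ have length $m$ and the third is shorter. After the row and column of the seed are deleted from $\mathbf L_n$, the smallest eigenvalue is double, with profile $\sin(\pi j/(2m+1))$ on either long leg. By interlacing, it equals $\lambda_{2,n}$. Pairing the eigenvalue equation with this profile shows that $\mathbf u_{2,n}(o)=0$. Hence $\mathbf u_{2,n}$ vanishes on the short leg and carries the profile, with opposite signs, on the long legs.

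The differences of the leg lengths form a centered irreducible random walk on $\mathbb Z^2$ with bounded steps, which is recurrent. Each ray is therefore the short leg in such a configuration infinitely often. Since $m/n\to1/3$, the values $f_n(e_{2,n})$ have both $0$ and $2/(\pi\sqrt3)$ as limit points. The series a.s. fails to converge uniformly.

## V. Conclusions

The low Laplacian frequencies of a random expansion describe an object created by the growth. On a lattice this is the limit shape with a free boundary. On a regular tree it is a random measure on the ends. Table I compares the two cases.

**Table I.** Comparison of the two ambient graphs.

| | $\mathbb Z^d$ | $q$-regular tree |
|---|---|---|
| Order of $\lambda_{2,n}$ | $n^{-2/d}$ | $n^{-1}$ |
| Limit spectrum | Deterministic | Random and simple |
| Indices covered | $k=o(n)$ | $k\le n/(\log n)^5$ |
| Shown to converge a.s. | Eigenspace energies (Theorem 2) | The whole series (Theorem 4) |

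*Future work.*

- Theorem 2(c) excludes a deterministic limit. It does not decide whether the lattice series converges to a random one.
- Hyperbolic tilings grow exponentially but have cycles, so they require a replacement for the tree formula used in Appendix B.
- The uniform partition gives weight to indices proportional to $n$, whose eigenvectors our methods do not describe.

## Appendix A. Proofs of Lemma 1 and the lattice results

**Proof of Lemma 1.** Coordinatewise convergence and convergence of norms give convergence in $\ell^2$. Given $\epsilon>0$, there is thus an $N$ such that, for large $n$, all coefficients of index at least $N$ in both sequences are below $\epsilon$. Both functions are then below $\epsilon$ on $[e_{N+1},1]$ for large $n$.

On $[0,e_{N+1}]$ the convergence is uniform, because the first $N+2$ partition points and values converge and the limiting points are distinct. Finally, (1) is continuous in the uniform norm. ∎

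We use Richardson's representation [3]. Give the nodes of $\mathbb Z^d$ independent exponential weights of mean one. The weight of a path is the total weight of its nodes other than the first. Let $\tau(v)$ be the least weight of a path from $0$ to $v$, and call a minimizing path a *geodesic*.

By memorylessness, listing the nodes by increasing $\tau$ produces the random expansion. Thus $V_n=\{\tau\le t_n\}$, where $t_n$ is the $n$th smallest value. The shape theorem also says that $t_n/R$ tends to a positive constant. Below, $|\cdot|$ is the $\ell^1$ norm, and $c,C>0$ depend only on $d$.

**Lemma 2.** *Put $M=12d$ and $\ell=\lceil(d+2)\log_2n\rceil$. Almost surely, for all large $n$, every self-avoiding path that starts in $[-n,n]^d$ and has $k$ steps and weight $W$ satisfies*
$$W\le M(k+\ell),\qquad k\le MW+\ell .$$

*Proof.* For a fixed path,
$$\mathbb P(W\le k/M)\le\frac{(k/M)^k}{k!}\le(4d)^{-k},$$
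$$\mathbb P(W>M(k+\ell))\le2^ke^{-M(k+\ell)/2}\le(4d)^{-k}2^{-\ell}.$$
At most $(2d)^k$ paths of $k$ steps leave a given node. Sum the first bound over $k>\ell$ and the second over $k\ge1$. The total failure probability is at most $(2n+1)^d2^{1-\ell}$, which is summable in $n$. ∎

Fix a realization for which Lemma 2 and the shape theorem hold, and take $n$ large. All nodes used below lie within $O(R)$ of the origin, hence in $[-n,n]^d$.

Define the *age* of $v$ by $\delta(v)=t_n-\tau(v)$, so that $V_n=\{\delta\ge0\}$. Lemma 2 gives
$$|\delta(y)-\delta(z)|\le M(|y-z|+\ell).\tag{3}$$

For $v\in V_n$ and $0\le s\le t_n$, let $z_s(v)$ be the last node of age at least $s$ on the geodesic from $0$ to $v$. This geodesic lies in $V_n$, and $z_0(v)=v$. For $s\le s'\le t_n$,
$$\text{the geodesic from }z_{s'}(v)\text{ to }z_s(v)\text{ has at most }M(s'-s)+\ell+1\text{ steps}.\tag{4}$$
Indeed, after its first step the remaining weight is less than $s'-s$, and Lemma 2 applies.

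**Lemma 3 (Few nodes are young).** *Let $S(s)=\{v:0\le\delta(v)<s\}$. There is $b=b(d)>0$ such that $|S(s)|\le Cn(s/R)^b$ for all $s\ge\ell$.*

*Proof.* Suppose first that $8M\ell\le s\le t_n/2$. Take $v\in S(s)$ and put $z=z_{2s}(v)$. The next node on the geodesic has age less than $2s$, so (3) gives $2s\le\delta(z)\le9s/4$.

By (3) again, every $y$ with $|y-z|\le s/(2M)$ belongs to $S(3s)\setminus S(s)$. There are at least $cs^d$ such nodes, and by (4) they lie within distance $Cs$ of $v$. Counting the pairs $(v,y)$ gives
$$cs^d|S(s)|\le Cs^d\,|S(3s)\setminus S(s)|.$$
Hence $|S(s)|\le(1-c')|S(3s)|$ for some $c'=c'(d)\in(0,1)$. Iterate until the argument exceeds $t_n/2$, and use $|V_n|=n$. The remaining values of $s$ are covered by enlarging $C$. ∎

An *$h$-tile* is a set $hz+\{0,\dots,h-1\}^d$ with $z\in\mathbb Z^d$. Write $g_Q$ for the mean of $g$ over $Q$.

**Lemma 4 (Comparison with full tiles).** *For every integer $h$ with $\ell^d\le h\le cR$, one can assign to each $v\in V_n$ an $h$-tile $Q(v)\subseteq V_n$, within distance $Ch$ of $v$, such that for all $g$,*
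$$\sum_{v\in V_n}|g(v)-g_{Q(v)}|^2\le Ch^2\mathcal E(g).\tag{5}$$

*Proof.* Let $B(y,r)$ be the lattice cube with center $y$ and sup-norm radius $r$. Choose radii $r_0<\dots<r_J=h$ in geometric progression, with ratio $1+1/(12dM^2)$ and $4(\ell+1)\le r_0\le8(\ell+1)$. Take $c$ small enough that $3dMh\le t_n$.

For $v\in V_n$, put
$$y_j=z_{3dMr_j}(v),\qquad B_j=B(y_j,r_j),\qquad B_j^*=B(y_j,2r_j).$$
By (3), $B_j^*\subseteq V_n$. By (4), $|y_{j+1}-y_j|\le r_j/2$, so $B_j\cup B_{j+1}\subseteq B_j^*$. Also by (4), $B_j^*$ lies within distance $Cr_j$ of $v$.

The Poincaré inequality on a lattice cube gives
$$|g_{B_j}-g_{B_{j+1}}|^2\le Cr_j^{2-d}\,\mathcal E(g;B_j^*),$$
where $\mathcal E(g;B)$ counts only the edges inside $B$. A given edge lies in $B_j^*$ for at most $Cr_j^d$ nodes $v$. Therefore
$$\sum_v|g_{B_j}-g_{B_{j+1}}|^2\le Cr_j^2\,\mathcal E(g).$$
The cube $B_J$ contains an $h$-tile, which we take as $Q(v)$. The same argument gives $\sum_v|g_{B_J}-g_{Q(v)}|^2\le Ch^2\mathcal E(g)$.

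Finally, every node of $B_0$ is joined to $v$ inside $V_n$ by a path of at most $C\ell$ steps. The Cauchy–Schwarz inequality and the same counting give
$$\sum_v|g(v)-g_{B_0}|^2\le C\ell^{d+1}\mathcal E(g)\le Ch^2\mathcal E(g).$$
Now apply the triangle inequality in $\ell^2(V_n)$ and use $\sum_jr_j\le Ch$. ∎

**Proof of Theorem 1.** Write $\mathcal E_n=R^2\mathcal E/n$.

*Step 1: Upper bounds at a fixed index.* For $\psi\in C^\infty(\mathbb R^d)$, put $g_n(v)=\psi(v/R)$. By (2),
$$\|g_n\|^2/n\to\int_\Omega\psi^2,\qquad\mathcal E_n(g_n)\to\int_\Omega|\nabla\psi|^2 .$$
Such functions are dense in $H^1(\Omega)$, since $\Omega$ is convex. The min–max principle gives $\limsup_nR^2\lambda_{k,n}\le\mu_k$.

*Step 2: Compactness.* Suppose $\|g_n\|^2/n$ and $\mathcal E_n(g_n)$ are bounded. By (2), the multilinear interpolants of $g_n$ on $\mathbb Z^d/R$ are eventually defined on each relatively compact open subset of $\Omega$. There they are bounded in $H^1$, and they differ from $\iota_ng_n$ by $O(1/R)$ in $L^2$.

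Rellich's theorem gives a subsequence with $\iota_ng_n\to g$ in $L^2_{\rm loc}(\Omega)$. The rescaled differences converge weakly to $\nabla g$ on compact subsets, so
$$\int_\Omega|\nabla g|^2\le\liminf_n\mathcal E_n(g_n).\tag{6}$$

It remains to show that no mass stays in the fringe. For large $n$, the set $O=V_n\setminus(1-\epsilon)R\Omega$ has at most $C\epsilon n$ nodes. Apply (5) with $h=\lfloor\sigma R\rfloor$, and note that $|g_Q|^2\le\|g\|^2/h^d$ for every $h$-tile $Q$. We obtain
$$\limsup_n\frac1n\sum_{v\in O}g_n(v)^2=O(\sigma^2+\epsilon\sigma^{-d}).$$
With $\sigma=\epsilon^{1/(d+2)}$, this tends to zero with $\epsilon$. Hence $\iota_ng_n\to g$ in $L^2(\mathbb R^d)$, and $g\in H^1(\Omega)$.

*Step 3: Convergence at a fixed index.* Start from any subsequence. By Steps 1 and 2 and a diagonal argument, we may assume that for all $k$,
$$R^2\lambda_{k,n}\to\mu_k'\le\mu_k,\qquad\iota_n(\sqrt n\,\mathbf u_{k,n})\to\psi_k .$$
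The $\psi_k$ are orthonormal. By (6), every unit vector in the span of $\psi_1,\dots,\psi_k$ has Dirichlet integral at most $\mu_k'$. Min–max gives $\mu_k\le\mu_k'$, so equality holds.

By induction on $k$, the function $\psi_k$ minimizes the Rayleigh quotient orthogonally to $\psi_1,\dots,\psi_{k-1}$. It is therefore an eigenfunction for $\mu_k$. This proves (b), and it proves (a) for bounded indices.

*Step 4: Counting eigenvalues.* Let $c_d$ be the volume of the Euclidean unit ball divided by $(2\pi)^d$. Let $L=L_n$ satisfy $L\to\infty$ and $L=o(R)$, along any subsequence. We claim that
$$N_n:=\#\{k:\lambda_{k,n}\le L^{-2}\}=(1+o(1))\,c_d\,n/L^d.\tag{7}$$

Fix a large $A$ and a small $\epsilon>0$, and put $H=\lceil AL\rceil$. Call an $H$-tile *full* if it lies in $V_n$. Let $Y$ be the set of nodes of $V_n$ that lie in no full tile. By (3), $Y\subseteq S(M(dH+\ell))$. Lemma 3 gives $|Y|=o(n)$, so there are $(1+o(1))n/(AL)^d$ full tiles.

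The Laplacian of one tile has the eigenvalues
$$\sum_{i=1}^d4\sin^2\frac{\pi j_i}{2H},\qquad0\le j_i<H.$$
Its quadratic form, restricted to functions vanishing on the outer layer of the tile, has the eigenvalues
$$\sum_{i=1}^d4\sin^2\frac{\pi j_i}{2(H-1)},\qquad1\le j_i\le H-2.$$
For large $L$, the number of entries of either list up to $L^{-2}$, or up to $(1+\epsilon)L^{-2}$, is $c_dA^d(1+O(\epsilon+1/A))$.

The modes of the second kind in distinct full tiles have disjoint, nonadjacent supports. Using them as trial functions gives the lower bound in (7), up to the factor $1+O(\epsilon+1/A)$.

For the upper bound, require $g$ to be orthogonal, on each full tile, to the modes of the first kind with eigenvalue at most $(1+\epsilon)L^{-2}$. Then
$$\sum_{v\notin Y}g(v)^2\le\frac{L^2}{1+\epsilon}\,\mathcal E(g).$$
We control $Y$ with $o(n/L^d)$ further linear constraints.

- If $L<\ell^{d+1}$, require $g=0$ on $Y$. Lemma 3 gives $|Y|\le Cn(A\ell^{d+1}/R)^b=o(n/L^d)$.
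- If $L\ge\ell^{d+1}$, apply Lemma 4 with $h=\lfloor\epsilon L\rfloor$, and require $g_{Q(v)}=0$ for all $v\in Y$. By (3), these tiles lie in $S(C(H+\ell))$. Their number is therefore $o(n)/h^d=o(n/L^d)$.

In both cases $\sum_{v\in Y}g(v)^2\le C\epsilon^2L^2\mathcal E(g)$. For small $\epsilon$ we have $(1+\epsilon)^{-1}+C\epsilon^2<1$. Every nonzero $g$ satisfying all the constraints then has $\mathcal E(g)>L^{-2}\|g\|^2$, so $N_n$ is at most the number of constraints. Letting $n\to\infty$, and then $A\to\infty$ and $\epsilon\to0$, proves (7).

*Step 5: Uniformity.* If $k\to\infty$ and $k=o(n)$, then (7) gives $R^2\lambda_{k,n}\sim(k/c_d)^{2/d}$. Weyl's law for the Neumann problem on a bounded Lipschitz domain of volume one gives $\mu_k\sim(k/c_d)^{2/d}$; see [21].

A sequence of indices violating (a) would have a subsequence that is constant or tends to infinity. Step 3 excludes the first possibility, and the two asymptotic formulas exclude the second. ∎

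**Proof of Theorem 2.** (a), (b) Homogeneity gives $\sqrt n\,\mathbf x_n(v)/\gamma_n=X(v/R)$. By (2), the image of this vector under $\iota_n$ converges to $X\mathbf 1_\Omega$ in $L^2$.

Along a subsequence supplied by Theorem 1(b), we thus have $\widehat{\mathbf x_n}(k)/\gamma_n\to\langle X,\psi_k\rangle$ for every $k$. Also $\|\mathbf x_n\|^2/\gamma_n^2\to\sum_k\langle X,\psi_k\rangle^2$ by Parseval's identity. Lemma 1 gives (a). The subsequential limit of the sum in (b) is $\|P_\mu X\|^2$ for every Neumann basis, so the full sequence converges.

(c) Suppose $f_n\to f$ in probability along a subsequence, with $f$ deterministic. Fix $k$ and put
$$m=\gamma_n^{-1}\sum_{v\in V_n}\mathbf u_{k,n}(v)\,v\in\mathbb R^d .$$
Then $\langle a,m\rangle^2\to f(e_k)^2$ in probability. The law of $m$ is invariant under signed permutations of the coordinates. The same limit therefore holds with $a$ replaced by any signed permutation of $a$.

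Fix $i\ne j$. Average over the sign changes of $a$, weighted by the product of the $i$th and $j$th signs. This gives $a_ia_jm_im_j\to0$. The unweighted average gives $\sum_la_l^2m_l^2\to f(e_k)^2$. Exchanging $a_i$ and $a_j$ and subtracting yields
$$(a_i^2-a_j^2)(m_i^2-m_j^2)\to0 .$$
The hypotheses on $a$ now force $m\to0$ in probability. So every normalized GFT coefficient tends to zero along the subsequence. This contradicts (b), because $X\ne0$ in $L^2(\Omega)$. ∎

## Appendix B. Proofs of the tree results

For a positive compact operator $A$, let $N(s;A)$ be the number of eigenvalues exceeding $s>0$. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, so that $N(s;A)\le\|A\|_2^2/s^2$. We use two classical facts.

- *Krein's trace formula* [22]. For a vector $g$, the function $\xi(s)=N(s;A+g\otimes g)-N(s;A)$ takes values in $\{0,1\}$, and $\int_0^\infty\xi(s)\,ds=\|g\|^2$.
- *The Hoffman–Wielandt inequality* [23]. If $A$ and $A'$ are positive and Hilbert–Schmidt, their decreasing eigenvalue sequences are within $\|A-A'\|_2$ of each other in $\ell^2$.

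Constants now depend only on $q$.

**Proof of Theorem 3.**

*Step 1: The measure.* Put $n_v=|V_n\cap T_v|$. Once the parent of $v$ is occupied, $T_v$ contains $1+(q-2)n_v$ boundary nodes. The next node can thus be found by walking down from $o$ until a vacant node is reached, choosing each child $v$ with probability proportional to $\alpha+n_v$.

The choices made at each node form a separate Pólya urn. Such an urn is an i.i.d. sequence conditionally on its Dirichlet limit. This gives the following representation, as in [11]. Given $\nu$, draw i.i.d. ends $\zeta_1,\zeta_2,\dots$ with law $\nu$, and let the $i$th node be the first vacant node on $\zeta_i$.

Away from the root, each entry $D_i$ of a split has density $\alpha y^{\alpha-1}$ on $(0,1)$. For measurable $\Phi\ge0$, it follows that
$$\mathbb E\sum_iD_i\Phi(D_i)=\int_0^1\Phi(y)\,\beta y^{\beta-1}\,dy.$$
Along a $\nu$-random end, the increments of $-\log\nu_w$ below depth one are therefore independent exponentials of rate $\beta$. Their partial sums form a Poisson process. Hence, for $v\ne o$,
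$$\mathbb E\sum_{w\in T_v\setminus\{v\}}\Phi(\nu_w/\nu_v)=\beta\int_0^1\Phi(y)\,\frac{dy}{y^2}.\tag{8}$$
With $\rho=\beta/(\beta+1)<1$, we also have
$$\mathbb E\sum_{w\in T_v,\ |w|=|v|+j}(\nu_w/\nu_v)^2=\rho^j.\tag{9}$$

*Step 2: Gram matrices.* Write $\chi_v$ for the indicator of $\partial T_v$. Then $\mathcal K=\sum_{v\ne o}\chi_v\otimes\chi_v$. Index matrices by the nonroot nodes, and define
$$K(v,w)=\langle\chi_v,\chi_w\rangle,\qquad\Gamma(v,w)=K(v,w)-\nu_v\nu_w .$$
By (9), the quantity $\|\mathcal K\|_2^2=\|K\|_2^2=\sum_{v\ne o}(2|v|-1)\nu_v^2$ is a.s. finite.

The matrices $K$ and $\Gamma$ are the Gram matrices of $(\chi_v)$ and $(\Pi\chi_v)$. They therefore have the same nonzero eigenvalues as $\mathcal K$ and $\Pi\mathcal K\Pi$, respectively. The functions $\chi_v$ span a dense subspace, so $\mathcal K$ is strictly positive. This justifies the definitions in Section IV-A and shows that $(\varphi_k)$ is an orthonormal basis.

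For $v\ne o$, let $\mathcal K^v=\sum_{w\in T_v}\chi_w\otimes\chi_w$, and write its Gram matrix as $\nu_v\widetilde K^v$. The matrix $\widetilde K^v$ depends only on the splits in $T_v$, and its law does not depend on $v$, up to relabeling. Each sum in (9) is at most one, so its $L^2(\mathbb P)$ norm is at most $\rho^{j/2}$. Minkowski's inequality gives
$$\mathbb E\|\widetilde K^v\|_2^4\le\Big(\sum_{j\ge0}(2j+1)\rho^{j/2}\Big)^2<\infty.\tag{10}$$

*Step 3: Proof of (a).* Suppose $\kappa>0$ is a multiple eigenvalue of $\Pi\mathcal K\Pi$. For $\varphi$ in its eigenspace, $\mathcal K\varphi-\kappa\varphi$ is a constant that depends linearly on $\varphi$. Some nonzero $\varphi$ of mean zero therefore satisfies $\mathcal K\varphi=\kappa\varphi$.

Put $a_v=\langle\varphi,\chi_v\rangle$, and choose $v$ of minimal depth with $a_v\ne0$. Since $a_o=0$, the node $v$ has a parent. The coefficient of the parent is zero, and it is the sum of the coefficients of its children. So $a_{v'}\ne0$ for some sibling $v'$ of $v$.

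All strict ancestors of $v$ and $v'$ have zero coefficients. Restricting the eigenvalue equation to $\partial T_v$ and to $\partial T_{v'}$ shows that $\kappa$ is an eigenvalue of both $\mathcal K^v$ and $\mathcal K^{v'}$. Thus $\nu_v/\nu_{v'}$ is the ratio of a positive eigenvalue of $\widetilde K^{v'}$ to one of $\widetilde K^v$.

These ratios form a countable set. The variable $\nu_v/\nu_{v'}$ has no atoms and is independent of the two matrices, so the event has probability zero. There are only countably many sibling pairs, and simplicity follows.

For each $j$, with positive probability the first $j$ nonroot nodes of a fixed ray all have mass in $[1/3,1/2]$. The corresponding entries of $\Gamma$ are then at least $1/6$, so $\theta_2\le6/j$. Since $\theta_2>0$ a.s., it is not constant.

*Step 4: The mean count.* The operator $\mathcal K^v$ is $\chi_v\otimes\chi_v$ plus the orthogonal sum of the operators of the children of $v$. By Krein's formula,
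$$N(s;\mathcal K^v)-\sum_{w\text{ a child of }v}N(s;\mathcal K^w)=\xi_v(s/\nu_v),$$
where $\xi_v$ takes values in $\{0,1\}$, has integral one, and depends only on the splits in $T_v$.

Iterate this identity. The remainder at depth $j$ is at most $s^{-2}\sum_{|w|=j}\|\mathcal K^w\|_2^2$, which tends to zero because $\|K\|_2<\infty$. Consequently,
$$N(s;\widetilde K^v)=\sum_{w\in T_v}\xi_w(s\nu_v/\nu_w).$$
Let $\bar\xi=\mathbb E\xi_v$, so that $0\le\bar\xi\le1$ and $\int_0^\infty\bar\xi=1$. Since $\xi_w$ is independent of $\nu_w/\nu_v$, (8) gives
$$\mathbb EN(s;\widetilde K^v)=\bar\xi(s)+\frac\beta s\int_s^\infty\bar\xi=\frac\beta s+\bar\xi(s)-\frac\beta s\int_0^s\bar\xi .$$
It follows that
$$\big|\mathbb EN(s;\widetilde K^v)-\beta/s\big|\le\beta\qquad(s>0).\tag{11}$$

The matrix $K$ is the direct sum of the $q$ matrices $\nu_v\widetilde K^v$ with $|v|=1$. Hence $|\mathbb EN(s;K)-\beta/s|\le q\beta$. Since $K-\Gamma$ is positive of rank one,
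$$N(s;K)\le\#\{k\ge1:\theta_k<1/s\}\le N(s;K)+1.\tag{12}$$
This proves the bound on the mean in (b).

*Step 5: The almost sure count.* For $s<1$, put $\epsilon=s^{4/5}$ and $Z=\{v:\nu_v\ge\epsilon\}$. By (8), $\mathbb E|Z|\le C/\epsilon$. Let $Z'$ consist of the nodes outside $Z$ whose parent is in $Z$. Then $|Z'|\le q|Z|$ and $\sum_{v\in Z'}\nu_v=1$.

Deleting the rows and columns of $K$ indexed by $Z$ changes $N(s;K)$ by at most $|Z|$. What remains is
$$N'=\sum_{v\in Z'}N(s/\nu_v;\widetilde K^v).$$
Condition on $Z$ and on the splits at its nodes. The matrices $\widetilde K^v$, $v\in Z'$, remain independent with their original law. By (11), the conditional mean of $N'$ is within $\beta q|Z|$ of $\beta/s$. By (10), its conditional variance is at most
$$C\sum_{v\in Z'}(\nu_v/s)^4\le C\epsilon^3s^{-4}.$$
Therefore
$$\mathbb E\,|sN(s;K)-\beta|\le C\big(s/\epsilon+\epsilon^{3/2}/s\big)\le Cs^{1/5}.$$

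This bound is summable along $s=r^j$ for each rational $r\in(0,1)$, so $sN(s;K)\to\beta$ a.s. along all these sequences. Since $N(s;K)$ is monotone in $s$, letting $r\uparrow1$ gives $sN(s;K)\to\beta$ as $s\downarrow0$. By (12), $\theta_k\sim k/\beta$, which completes (b).

*Step 6: Approximation by the finite tree.* For a nonroot $v\in V_n$, let $\phi_v=\mathbf 1_{T_v}-n_v/n$ on $V_n$. Then $\langle\phi_v,\mathbf L_ng\rangle$ is the increment of $g$ from the parent of $v$ to $v$. Summing increments along paths from $o$ shows that $\sum_v\phi_v\phi_v^\top\mathbf L_ng$ equals $g$ minus its mean. Hence $\sum_v\phi_v\phi_v^\top$ is the pseudoinverse of $\mathbf L_n$.

The numbers $1/(n\lambda_{k,n})$, $k\ge2$, are therefore the nonzero eigenvalues of the Gram matrix of the vectors $\phi_v/\sqrt n$. This matrix is
$$\Gamma_n(v,w)=K_n(v,w)-\frac{n_vn_w}{n^2},\qquad K_n(v,w)=\frac{|V_n\cap T_v\cap T_w|}{n}.$$
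We claim that a.s.
$$\|\Gamma_n-\Gamma\|_2^2=o\big((\log n)^5/n\big).\tag{13}$$

Put $\Delta_{j,n}=\sum_{|v|=j}(n_v/n-\nu_v)^2$, so that $\|K_n-K\|_2^2=\sum_{j\ge1}(2j-1)\Delta_{j,n}$. Let $m_v$ count the ends among $\zeta_1,\dots,\zeta_n$ that pass through $v$. Given $\nu$, it is binomial with parameters $n$ and $\nu_v$.

Each of these ends places its node in $T_v$ or at a strict ancestor of $v$. Thus $0\le m_v-n_v\le\min(|v|,m_v)$, and $\sum_{|v|=j}(m_v-n_v)^2\le jn$. Doob's inequality, applied to $m_v-n\nu_v$ conditionally on $\nu$, now gives for every integer $P\ge2$
$$\mathbb E\max_{P\le n\le2P}\Delta_{j,n}\le Cj/P .$$

For large depths we use instead
$$\sum_{|v|=j}n_v^2\le\sum_{|w|=j-1}(n_w-1)_+^2\le\sum_{|w|=j-1}m_w(m_w-1).$$
The last sum increases with $n$. By (9), its mean at $n=2P$ is at most $CP^2\rho^j$. So the expected maximum of $\Delta_{j,n}$ is also at most $C\rho^j$. Combining the two bounds,
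$$\mathbb E\max_{P\le n\le2P}\|K_n-K\|_2^2\le C\sum_{j\ge1}j\min(j/P,\rho^j)\le C(\log P)^3/P .$$

Multiply by $P/(\log P)^5$ and sum over $P=2^i$. The sum is finite, which proves (13) for $K_n-K$. The vectors $(n_v/n)$ and $(\nu_v)$ are the diagonals of $K_n$ and $K$, so their $\ell^2$ distance is at most $\|K_n-K\|_2$. This controls the rank-one terms and proves (13).

*Step 7: Proof of (c).* Put $\kappa_k=1/\theta_k$ and $\kappa_{k,n}=1/(n\lambda_{k,n})$, with $\kappa_{k,n}=0$ for $k>n$. By (13) and the Hoffman–Wielandt inequality,
$$\sum_{j\ge2}(\kappa_{j,n}-\kappa_j)^2=o\big((\log n)^5/n\big).\tag{14}$$
This gives convergence at every fixed index.

Fix $\epsilon\in(0,1)$, and recall that $\kappa_j\sim\beta/j$. Let $k$ be sufficiently large, depending on $\epsilon$ and the realization but not on $n$. If $\kappa_{k,n}\ge(1+\epsilon)\kappa_k$, monotonicity gives
$$\kappa_{j,n}-\kappa_j\ge\epsilon\kappa_k/2\qquad\text{for }(1-\epsilon/4)k\le j\le k.$$
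If $\kappa_{k,n}\le(1-\epsilon)\kappa_k$, the same bound holds for $\kappa_j-\kappa_{j,n}$ with $k\le j\le(1+\epsilon/4)k$.

In either case the sum in (14) is at least $c\epsilon^3/k$. For large $n$, this is impossible when $k\le n/(\log n)^5$. ∎

**Proof of Theorem 4.** Fix $k\ge2$, and define
$$z_n(v)=n^{-1/2}\langle\mathbf u_{k,n},\mathbf 1_{T_v\cap V_n}\rangle,\qquad z(v)=\langle\varphi_k,\chi_v\rangle .$$
By the Gram representations, $z_n$ is an eigenvector of $\Gamma_n$ whose eigenvalue and squared norm both equal $\kappa_{k,n}$. The same holds for $z$, $\Gamma$ and $\kappa_k$.

The eigenvalue $\kappa_k$ is simple and isolated, and $\Gamma_n\to\Gamma$ in norm. The corresponding spectral projections therefore converge. After a choice of signs, $z_n\to z$ in $\ell^2$.

With these signs,
$$\widehat{\mathbf x_n}(k)/\sqrt n\to\langle X,\varphi_k\rangle\tag{15}$$
for every $\mathbf x=\mathbf 1_{T_v}$. For $v=o$ both sides vanish. For $k=1$, (15) is the statement $n_v/n\to\nu_v$.

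Both sides of (15) are linear in $\mathbf x$ and bounded by $\|\mathbf x\|_\infty$. So (15) holds, on one event of probability one, for all signals continuous at the ends.

The square of such a signal is again continuous at the ends. Applying (15) to it with $k=1$ gives
$$\|\mathbf x_n\|^2/n\to\int X^2\,d\nu=\sum_k\langle X,\varphi_k\rangle^2 .$$
Lemma 1 completes the proof. ∎

## References

[1] F. Ji, J. Dai, A. Evangelidis, X. Jian, M. Rauscher, and A. Schell, "Graph spectral series and its signatures," arXiv:2610.33348, 2026.

[2] M. Eden, "A two-dimensional growth process," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, vol. IV, 1961.

[3] D. Richardson, "Random growth in a tessellation," *Proc. Cambridge Philos. Soc.*, vol. 74, 1973.

[4] D. Boivin, "First passage percolation: The stationary case," *Probab. Theory Related Fields*, vol. 86, 1990.

[5] A. Auffinger, M. Damron, and J. Hanson, *50 Years of First-Passage Percolation*. Amer. Math. Soc., 2017.

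[6] F. Manin, É. Roldán, and B. Schweinhart, "Topology and local geometry of the Eden model," *Discrete Comput. Geom.*, vol. 69, 2023.

[7] D. Hua, F. Manin, T. Queer, and T. Wang, "Local behavior of the Eden model on graphs and tessellations of manifolds," arXiv:2212.14146.

[8] H. Nakanishi and H. J. Herrmann, "Diffusion and spectral dimension on Eden tree," arXiv:cond-mat/9211020.

[9] M. T. Barlow, "Random walks on supercritical percolation clusters," *Ann. Probab.*, vol. 32, 2004.

[10] N. García Trillos and D. Slepčev, "A variational approach to the consistency of spectral clustering," *Appl. Comput. Harmon. Anal.*, vol. 45, 2018.

[11] S. N. Evans, R. Grübel, and A. Wakolbinger, "Trickle-down processes and their boundaries," *Electron. J. Probab.*, vol. 17, 2012.

[12] S. Bhamidi, S. N. Evans, and A. Sen, "Spectra of large random trees," *J. Theoret. Probab.*, vol. 25, 2012.

[13] R. Neininger, "The Wiener index of random trees," *Combin. Probab. Comput.*, vol. 11, 2002.

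[14] J. Kigami, "Dirichlet forms and associated heat kernels on the Cantor set induced by random walks on trees," *Adv. Math.*, vol. 225, 2010.

[15] D. Croydon and B. Hambly, "Self-similarity and spectral asymptotics for the continuum random tree," *Stochastic Process. Appl.*, vol. 118, 2008.

[16] D. Jerison, "The Poincaré inequality for vector fields satisfying Hörmander's condition," *Duke Math. J.*, vol. 53, 1986.

[17] P. Hajłasz and P. Koskela, "Sobolev met Poincaré," *Mem. Amer. Math. Soc.*, vol. 145, 2000.

[18] R. Tessera, "Volume of spheres in doubling metric measured spaces and in groups of polynomial growth," *Bull. Soc. Math. France*, vol. 135, 2007.

[19] S. Parter, "On the eigenvalues and eigenvectors of a class of matrices," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

[20] H. F. Weinberger, "An isoperimetric inequality for the $N$-dimensional free membrane problem," *J. Rational Mech. Anal.*, vol. 5, 1956.

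[21] Yu. Netrusov and Yu. Safarov, "Weyl asymptotic formula for the Laplacian on domains with rough boundaries," *Comm. Math. Phys.*, vol. 253, 2005.

[22] M. Sh. Birman and D. R. Yafaev, "The spectral shift function. The work of M. G. Krein and its further development," *St. Petersburg Math. J.*, vol. 4, 1993.

[23] R. Bhatia and L. Elsner, "The Hoffman–Wielandt inequality in infinite dimensions," *Proc. Indian Acad. Sci. Math. Sci.*, vol. 104, 1994.
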